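# An Infeasible-Interior-Point Algorithm for Lipschitz Monotone Complementarity Problems with an Iteration Bound Sublinear in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima, Megiddo, and Mizuno proved that an infeasible-interior-point algorithm for linear programs stops after finitely many iterations, either at an approximate solution or with evidence of infeasibility over a large region. We establish such an alternative, with an explicit bound, for complementarity problems whose map is only assumed to be monotone and Lipschitz continuous on a bounded part of the orthant. From a prescribed initial point, the algorithm takes $O(n^{3/4}\ell^{5/2})$ Newton steps, where $\ell$ is logarithmic in the dimension $n$, the size of the data and the inverse accuracy. Each step solves one linear system of order $n(n+3)/2$ whose coefficients are Gaussian averages of the map. With high probability, one batch of evaluations, of size polynomial in the same quantities, estimates them well enough. For polynomial maps of fixed degree that are monotone on the whole space, the algorithm is deterministic and takes $O(\sqrt{n\ln 2n}\,\ell)$ steps.

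## 1. Introduction

The convergence theory of infeasible-interior-point algorithms begins with Kojima, Megiddo, and Mizuno [10]. Their algorithm for linear programs keeps the variables positive but allows the equations to be violated. It reaches, in finitely many iterations, either an approximate optimal solution or an iterate so large that a certain region can be declared free of feasible solutions. Zhang [21] and Mizuno [12] added polynomial bounds, and Roos [19] obtained $O(n)$ iterations per digit with full Newton steps. The self-dual embedding of Ye, Todd, and Mizuno [20] needs $O(\sqrt n)$ iterations per digit. The closing section of [10] proposes an extension to convex programs and nonlinear complementarity problems. The purpose of this paper is to carry out that extension with an iteration bound, and without any condition relating the nonlinearity of the problem to the barrier.

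Consider the complementarity problem

$$\mathrm{CP}:\qquad \text{Find } (x,z)\in R^{2n} \text{ such that } z=F(x),\quad (x,z)\ge 0,\quad x^Tz=0 .$$

The map $F$ is *monotone* on a set if $(F(x)-F(y))^T(x-y)\ge0$ there. A primal-dual pair of linear programs is the case of an affine $F$ with a skew-symmetric matrix. The Karush-Kuhn-Tucker conditions of a differentiable convex program give a map that is monotone on the orthant.

For continuously differentiable monotone maps, Kojima, Noma, and Yoshise [11] proved global convergence without a bound. The polynomial bounds for interior-point algorithms (Nesterov and Nemirovskii [16], Potra and Ye [18], Andersen and Ye [1]) assume a compatibility or scaled Lipschitz condition, under which the error of linearizing $F$ along $h$ is controlled by $h^TF'(x)h$. This fails already for $F(x)=(x-1)^3$ at $x=1$. Without such a condition, the general bounds known to us are of two kinds. Newton-type methods have bounds that grow like a power of the inverse accuracy (Monteiro and Svaiter [13]). Cutting-plane methods have bounds that are logarithmic in the accuracy but at least linear in $n$ (see Nemirovski, Onn, and Rothblum [15]).

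Fix a radius $\omega>0$ and an accuracy $\epsilon>0$, and let $\mathcal C=\{x\ge0:\|x\|\le4\omega\}$. Unmarked norms are Euclidean or spectral, and $e=(1,\dots,1)^T$. We assume one of the following.

- **(Lip)** $F$ is monotone and Lipschitz continuous with constant $B$ on $\mathcal C$.
- **(Poly)** $F$ is monotone on $R^n$, and its components are polynomials of degree at most $d$, where $d\ge1$. Here $B$ denotes a number with $\|F'(y)\|\le B\max\{1,\|y\|/(4\omega)\}^{d-1}$ for all $y$.

Take $R\ge\epsilon+B\omega^2+\omega\|F(0)\|$ and put $\ell=\ln(2nR/\epsilon)$. We give an algorithm that starts from $x^1=(\omega/\sqrt n)e$ and has the following properties in exact real arithmetic.

**(a)** It stops after

$$O(n^{3/4}\ell^{5/2})\ \text{ iterations under (Lip)},\qquad O\big(d^2\sqrt{n\ln 2n}\,(\ell+d\ln 2d)\big)\ \text{ under (Poly)},$$

and after $O(\sqrt n\,\ell)$ iterations under (Poly) with $d=1$. It then has either a pair $(x,z)\ge0$ with

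$$x^Tz\le\epsilon\quad\text{and}\quad \omega\|z-F(x)\|\le\epsilon, \tag{1}$$

or an iterate with

$$\|x\|>3\omega. \tag{2}$$

**(b)** If (2) occurs, CP has no solution with $\|x\|\le\omega$. Theorem 4.2 also excludes a set of interior feasible points.

**(c)** Each iteration solves one linear system of order $n(n+3)/2$, whose coefficients are Gaussian averages. Under (Poly) they are available in closed form. Under (Lip) they may be estimated from one batch of $\mathrm{poly}(nR/\epsilon)/\beta$ simultaneously chosen evaluations of $F$ in $\mathcal C$, and then (a) and (b) hold with probability at least $1-\beta$.

For linear programs, (a) only matches the order in [20]. The improvement lies in the class of problems. Unlike [10], we tie the initial point to $\omega$ and use a single step length.

To our knowledge, the bound under (Lip) is new even for convex minimization, where the number of batches is the parallel complexity introduced by Nemirovski [14]. For a 1-Lipschitz convex function on the unit ball, the best bound we know is $\min\{\epsilon^{-2},\,n^{1/3}\epsilon^{-2/3},\,n\}$ batches, up to logarithms. The middle term is due to Bubeck, Jiang, Lee, Li, and Sidford [4], who conjectured it to be optimal in its range. Corollary 5.2 gives $n^{3/4}$ up to logarithms, which is smaller when $\epsilon=n^{-c}$ with $c>5/8$.

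The algorithm averages $F$ over a Gaussian distribution centered at the iterate, and treats the covariance matrix as a further unknown of the central trajectory. Several ingredients come from earlier work.

- Gaussian smoothing with a spherical covariance, and the stability of the smoothed Hessian, are used in [4, 7, 8].
- For a gradient map, our equation for the covariance is the stationarity condition of Gaussian variational approximation (Opper and Archambeau [17], Challis and Barber [6]).
- Regularized central trajectories were studied by Zhao and Li [22].
- The analysis of a Newton step follows the theory of self-concordant monotone operators in [16, Chapter 7].
- The entropic barrier of Bubeck and Eldan [3] also builds a trajectory from probability distributions, but these are not Gaussian and cannot be sampled directly.

The new step is to bound the self-concordance constant of the joint system in the mean and the covariance (Lemmas 3.4 and 3.5).

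Section 2 states the algorithm, and Section 3 bounds the number of iterations. Section 4 completes the proof of (a) and proves (b). Section 5 proves (c).

## 2. An Infeasible-Interior-Point Algorithm

Replace $F(x)$ by $\rho F(\rho x)/R$ with $\rho=\omega/\sqrt n$, and replace $\epsilon$ by $\epsilon/R$. This preserves the meaning of (1) and (2). Hence we assume from now on that

$$\omega=\sqrt n,\qquad nB+\sqrt n\,\|F(0)\|\le1,\qquad \epsilon\le1,\qquad \ell=\ln(2n/\epsilon).$$

Let $t^*=12000\,n/\epsilon^2$. We first pass to a map $\hat F$ that is monotone on $R^n$. Under (Poly), let $\hat F=F$ and $\kappa=0$. Under (Lip), let $\kappa=1/t^*$, let $\Pi$ be the projection onto $\mathcal C$, and define

$$\hat F(y)=F(\Pi y)+\kappa\,\Pi y+\frac1{4\kappa}(y-\Pi y).$$

This map is $t^*$-Lipschitz. To see that it is monotone, let $r$ and $s$ be the increments of $\Pi y$ and $y-\Pi y$ between two points. Then $r^Ts\ge0$, so the inner product of the increments of $\hat F$ and $y$ is at least $-\|r\|\|s\|+\kappa\|r\|^2+\|s\|^2/(4\kappa)\ge0$.

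In both cases $\hat F(y)=F(y)+\kappa y$ on $\mathcal C$. The symmetric part $\hat S(y)$ of $\hat F'(y)$ exists and is positive semidefinite almost everywhere.

Let $p=(x,\Sigma)$, where $x>0$ and $\Sigma$ is positive definite. Write $L=\Sigma^{1/2}$, $X=\mathrm{diag}(x)$ and $x^{-1}=X^{-1}e$. With $\xi$ a standard Gaussian vector in $R^n$, put $\langle\phi\rangle=E\,\phi(x+L\xi)$. The central trajectory consists of the solutions of

$$z-\langle\hat F\rangle-\mu x=0,\qquad Xz-\mu e=0,\qquad \langle\hat S\rangle+\mu I-\mu\Sigma^{-1}=0\qquad(\mu>0). \tag{3}$$

We set $t=1/\mu$ and always take $z=\mu x^{-1}$. Thus $(x,z)$ is positive and perfectly centered, but in general $z\ne F(x)$. Eliminating $\Delta z$ from the Newton equation for (3) leaves the Newton equation for the smooth map

$$\Phi_t(p)=\Big(t\langle\hat F\rangle+x-x^{-1},\ \ \tfrac12\big(t\langle\hat S\rangle+I-\Sigma^{-1}\big)\Big).$$

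Directions are pairs $u=(a,U)$ with $U$ symmetric, and $(a,U)\cdot(a',U')=a^Ta'+\mathrm{tr}(UU')$. We use the neighborhood

$$\mathcal N_t=\Big\{p:\ \tfrac12I\preceq L\big(t\langle\hat S\rangle+I\big)L\preceq\tfrac32I\Big\}.$$

Lemma 3.2 will show that $\|u\|_p=(u\cdot\Phi_t'(p)u)^{1/2}$ is a norm for $p\in\mathcal N_t$. Denote the dual norm by $\|\cdot\|_p^*$, and let $\delta_t(p)=\|\Phi_t(p)\|_p^*$.

The parameters are

$$\begin{array}{llll}
\text{(Lip):}&\Lambda=\ln(2(t^*)^2),&\Gamma=4\Lambda^{1/2}n^{1/4},&D=t^*,\\
\text{(Poly):}&\Lambda=2d+2,&\Gamma=2d\sqrt{1+\ln n}\quad(\Gamma=2\text{ if }d=1),&D=(2d)^d,
\end{array}$$

and

$$M=300\Lambda\Gamma,\qquad \sigma_1=\frac1{60M},\qquad \eta=\frac{\sigma_1}{12\sqrt n},\qquad t_1=\frac{\sigma_1}{21D\sqrt n}.$$

**Algorithm 2.1.**

*Step 1:* Set $k=1$ and $p^1=(x^1,\Sigma^1)=(e,I)$.

*Step 2:* If $\|x^k\|>3\sqrt n$, stop. Otherwise, if $t_k=t^*$ and $\sigma_k\le1/(4t^*)$, stop and return $x=x^k$ and $z=\max\{F(x^k),0\}$, taken componentwise.

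*Step 3:* If $t_k<t^*$, set $t_{k+1}=\min\{t^*,(1+\eta)t_k\}$ and $\sigma_{k+1}=\sigma_k$. Otherwise set $t_{k+1}=t^*$ and $\sigma_{k+1}=\sigma_k/3$.

*Step 4:* With $t=t_{k+1}$, find a direction $u$ such that

$$\|\Phi_t(p^k)+\Phi_t'(p^k)u\|_{p^k}^*\le\sigma_{k+1}/4. \tag{4}$$

*Step 5:* Set $p^{k+1}=p^k+u$, replace $k$ by $k+1$, and return to Step 2.

The exact Newton direction satisfies (4). The tolerance is there for the sampling in Section 5.

**Remark 2.2.** If $F$ is affine and (Poly) is used, the first two equations of (3) do not involve $\Sigma$. They are then the equations in the last section of [10], with $\mu I$ added to the matrix of the problem, and $\Sigma$ need not be computed.

## 3. Global Convergence

**Theorem 3.1.** *Algorithm 2.1 is well defined and stops within the number of iterations stated in (a). Every iterate satisfies*

$$p^k\in\mathcal N_{t_k}\quad\text{and}\quad\delta_{t_k}(p^k)\le\sigma_k/3, \tag{5}$$

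*and $\Phi_{t_k}$ has a zero $(\tilde x,\tilde\Sigma)$ with $\|x^k-\tilde x\|\le\sigma_k$.*

The rest of this section is devoted to the proof. Fix $t\in(0,t^*]$ and $p$. Let $G(y)=t\hat F(y)+y$, and scale this map by

$$g(\xi)=LG(x+L\xi),\qquad S(\xi)=\tfrac12\big(g'(\xi)+g'(\xi)^T\big),\qquad \bar S=E\,S(\xi).$$

Then $S(\xi)\succeq\Sigma$, and $p\in\mathcal N_t$ means $\|\bar S-I\|\le1/2$. For an affine vector function $W$ of $\xi$, define the seminorm $\|W\|_S=(E\,W^TSW)^{1/2}$. To a direction $u=(a,U)$ we attach

$$h=L^{-1}a,\qquad H=\tfrac12L^{-1}UL^{-1},\qquad V=h+H\xi,\qquad \pi_u=h^T\xi+\xi^TH\xi-\mathrm{tr}H,$$

$$|u|^2=\|h\|^2+\|H\|_F^2+\|X^{-1}a\|^2 .$$

The polynomial $\pi_u$ is the derivative along $u$ of the logarithm of the Gaussian density. So the derivative of $\langle\phi\rangle$ along $u$ is $E[\phi(x+L\xi)\pi_u]$. Also $E\pi_u^2=\|h\|^2+2\|H\|_F^2\le2|u|^2$.

Let $Q_p$ be the symmetric bilinear form with $Q_p[u,u]=u\cdot\Phi_t'(p)u$.

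**Lemma 3.2.** *For every $p$ and $u$,*

$$E\big[(h^Tg+\mathrm{tr}(HS))\,\pi_u\big]=\|V\|_S^2-\mathrm{tr}(H^2\bar S), \tag{6}$$

$$Q_p[u,u]=\|V\|_S^2-\mathrm{tr}(H^2\bar S)+2\|H\|_F^2+\|X^{-1}a\|^2. \tag{7}$$

*If $p\in\mathcal N_t$, then*

$$\|u\|_p^2\ge\|V\|_S^2+\tfrac12\|H\|_F^2+\|X^{-1}a\|^2,\qquad \|a\|\le\|u\|_p,\qquad \Sigma\preceq\tfrac32I. \tag{8}$$

*Proof:* Suppose first that $g$ is smooth, and let $\phi=h^Tg+\mathrm{tr}(Hg')$. Gaussian integration by parts gives $E[V^TY]=E[h^TY+\mathrm{tr}(HY')]$ for a vector field $Y(\xi)$. Taking $Y=g'V$, we obtain

$$\|V\|_S^2=E[V^T\nabla\phi]+\mathrm{tr}(H^2\bar S).$$

A second integration by parts gives $E[V^T\nabla\phi]=E[\phi\,(\xi^TV-\mathrm{tr}H)]=E[\phi\,\pi_u]$. This proves (6). Only $g$ and $g'$ occur in (6), so the Lipschitz case follows by mollification.

Next,

$$u\cdot\Phi_t(p)=\big\langle a^TG+\tfrac12\mathrm{tr}(UG')\big\rangle-a^Tx^{-1}-\tfrac12\mathrm{tr}(U\Sigma^{-1}).$$

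The function being averaged equals $\phi(\xi)$ at $x+L\xi$. Differentiating along $u$ and using (6) gives (7).

For (8), use $\Sigma\preceq\bar S\preceq\frac32I$ and $\|V\|_S^2\ge E\|LV\|^2\ge\|a\|^2$. ∎

Write $\|q\|_{L^r}=(E|q(\xi)|^r)^{1/r}$. We use Gaussian hypercontractivity [9, Chapter 5]: a polynomial $q$ of degree at most $j$ satisfies $\|q\|_{L^r}\le(r-1)^{j/2}\|q\|_{L^2}$ for $r\ge2$.

**Lemma 3.3.** *Let $q=W^TSW$ with $W$ affine in $\xi$, and let $\pi$ be a polynomial of degree at most two. Then*

$$|E[q\pi]|\le6\Lambda\,\|\pi\|_{L^2}\,Eq. \tag{9}$$

*If $p\in\mathcal N_t$, then every $n\times n$ matrix $N$ satisfies*

$$\|N\xi\|_S\le4\sqrt\Lambda\,\|N\|_{\rm nuc}, \tag{10}$$

*where $\|N\|_{\rm nuc}$ is the sum of the singular values.*

*Proof:* We first show that $\|q\|_{L^2}\le\exp(\Lambda)\,Eq$.

Under (Lip), $\|LW\|^2\le q\le(1+(t^*)^2)\|LW\|^2$. Since $LW$ is Gaussian, the $L^2$ norm of $\|LW\|^2$ is at most $\sqrt3$ times its mean. The claim follows.

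Under (Poly), $q$ is a nonnegative polynomial of degree at most $d+1$. Hölder's inequality $\|q\|_{L^2}\le\|q\|_{L^1}^{1/3}\|q\|_{L^4}^{2/3}$ and hypercontractivity give $\|q\|_{L^2}\le3^{d+1}Eq$, which suffices.

Now let $r=2\Lambda$, with conjugate exponent $r'$. Then

$$\|q\|_{L^{r'}}\le\|q\|_{L^1}^{1-1/\Lambda}\|q\|_{L^2}^{1/\Lambda}\le3\,Eq,\qquad \|\pi\|_{L^r}\le2\Lambda\|\pi\|_{L^2},$$

and (9) follows from Hölder's inequality.

For unit vectors $b$ and $c$, (9) gives $E[(b^TSb)(c^T\xi)^2]\le6\Lambda\cdot\sqrt3\cdot\frac32\le16\Lambda$. The singular value decomposition of $N$ and the triangle inequality yield (10). ∎

For a symmetric matrix $H$, (10) only gives $\|H\xi\|_S\le4\sqrt{\Lambda n}\,\|H\|_F$. That would lead to an iteration bound linear in $n$. The next lemma does better by using the fact that $S$ comes from a Jacobian.

**Lemma 3.4.** *If $p\in\mathcal N_t$ and $H$ is symmetric, then $\|H\xi\|_S\le\Gamma\|H\|_F$.*

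*Proof:* Assume (Lip). Write $H=\sum_i\lambda_ib_ib_i^T$ with orthonormal $b_i$, and let $\pi=\xi^TH\xi-\mathrm{tr}H$. By (6) with $h=0$, and then by (9),

$$\begin{aligned}
\|H\xi\|_S^2&=\mathrm{tr}(H^2\bar S)+\sum_i\lambda_i\,E[(b_i^TSb_i)\pi]\\
&\le\tfrac32\|H\|_F^2+6\Lambda\cdot\sqrt2\,\|H\|_F\cdot\tfrac32\sum_i|\lambda_i|\ \le\ 16\Lambda\sqrt n\,\|H\|_F^2 .
\end{aligned}$$

Assume (Poly). If $d=1$, then $S$ is constant and $\|H\xi\|_S^2=\mathrm{tr}(H^2\bar S)\le\frac32\|H\|_F^2$. For general $d$, let $P$ be an orthogonal projection of rank $j$, and consider

$$\varphi(\lambda)=E\big[(P\xi)^Tg(\xi-P\xi+\lambda P\xi)\big].$$

This polynomial has degree at most $d$. It is odd by the symmetry $P\xi\mapsto-P\xi$, and it is nondecreasing because $g$ is monotone. Hence $|\varphi|\le\varphi(1)=\mathrm{tr}(P\bar S)\le3j/2$ on $[-1,1]$. Markov's inequality [2] states that $\max_{[-1,1]}|\varphi'|\le d^2\max_{[-1,1]}|\varphi|$. Therefore

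$$\|P\xi\|_S^2=\varphi'(1)\le\tfrac32d^2j.$$

Let $H$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge\lambda_{n+1}=0$. Then $H=\sum_j(\lambda_j-\lambda_{j+1})P_j$, where $P_j$ is an orthogonal projection of rank $j$. Thus

$$\|H\xi\|_S\le\sqrt{3/2}\;d\sum_j\lambda_j\big(\sqrt j-\sqrt{j-1}\big)\le\sqrt{3/2}\;d\sqrt{1+\ln n}\,\|H\|_F .$$

Splitting a general $H$ into its positive and negative parts costs a factor of at most $\sqrt2$. ∎

Denote by $\partial_vQ_p$ the derivative of $Q_p$ with respect to $p$ along $v$.

**Lemma 3.5.** *If $p\in\mathcal N_t$, then for all directions $u$ and $v$,*

$$|u|\le M\|u\|_p,\qquad |\partial_vQ_p[u,u]|\le M\|v\|_p\|u\|_p^2,\qquad \|\bar S-I\|\le M\delta_t(p). \tag{11}$$

*Proof:* By Lemma 3.4 and (8),

$$\|h\|\le\sqrt2\,\|h\|_S\le\sqrt2\,\big(\|V\|_S+\|H\xi\|_S\big)\le(\sqrt2+2\Gamma)\|u\|_p .$$

Since $\Gamma\ge2$, it follows that

$$|u|\le3\Gamma\|u\|_p. \tag{12}$$

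This proves the first inequality.

For the second, write (7) in the original coordinates. With $Y(y)=a+\frac12U\Sigma^{-1}(y-x)$,

$$Q_p[u,u]=\langle Y^TG'Y\rangle-\tfrac14\mathrm{tr}\big(U\Sigma^{-1}U\langle G'\rangle\big)+\tfrac12\mathrm{tr}\big((U\Sigma^{-1})^2\big)+\|X^{-1}a\|^2 .$$

Let $v=(a',U')$ have the scaled components $h'$ and $H'$. We differentiate the density, the field $Y$, and the factors $\Sigma^{-1}$ and $X^{-1}$, and then return to scaled coordinates. The result is

$$\begin{aligned}
\partial_vQ_p[u,u]={}&E[(V^TSV)\pi_v]-2E\big[V^TS(Hh'+2HH'\xi)\big]\\
&-E[\mathrm{tr}(HSH)\,\pi_v]+2\,\mathrm{tr}(HH'H\bar S)-8\,\mathrm{tr}(H^2H')-2\sum_i a_i^2a_i'/x_i^3 .
\end{aligned}$$

We bound the six terms in units of $|v|\,\|u\|_p^2$, using $\|V\|_S\le\|u\|_p$ and $\|H\|_F^2\le2\|u\|_p^2$.

- The first is at most $9\Lambda$, by (9).
- The second is at most $27\Lambda$, by the Cauchy-Schwarz inequality, (10), and $\|HH'\|_{\rm nuc}\le\|H\|_F\|H'\|_F$.
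- The third is at most $26\Lambda$, by (9) applied to each column of $H$.
- The last three are at most $6$, $16$ and $2$.

Hence $|\partial_vQ_p[u,u]|\le100\Lambda|v|\,\|u\|_p^2$. Now apply (12) to $v$.

For the third inequality, take $h=0$ and $H=bb^T$ with $\|b\|=1$. Then $u\cdot\Phi_t(p)=b^T(\bar S-I)b$. By (7) and (10), $\|u\|_p^2\le16\Lambda+2\le M^2$. ∎

**Lemma 3.6.** *Let $p\in\mathcal N_t$ and $\delta_t(p)\le\sigma\le1/(60M)$. Suppose that $\|\Phi_t(p)+\Phi_t'(p)u\|_p^*\le\sigma/4$. Then*

$$\|u\|_p\le5\sigma/4,\qquad p+u\in\mathcal N_t,\qquad \delta_t(p+u)\le\sigma/3 .$$

*Proof:* The first claim follows from $\|u\|_p^2=u\cdot\Phi_t'(p)u\le(5\sigma/4)\|u\|_p$. It gives $|u|\le M\|u\|_p\le1/48$. So $x$ stays positive and $\Sigma$ stays positive definite along $p_s=p+su$, $0\le s\le1$.

Let $[0,\bar s]$ be the largest initial subinterval of $[0,1]$ on which $p_s\in\mathcal N_t$. On it, (11) gives

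$$\Big|\frac d{ds}\ln\|w\|_{p_s}\Big|\le\frac M2\|u\|_{p_s}\qquad\text{for every }w\ne0.$$

Taking $w=u$ yields $\|u\|_{p_s}\le\frac{96}{95}\|u\|_p$. Consequently the norms at $p_s$ and at $p$ differ by a factor of at most $1.011$.

The symmetry of second derivatives gives

$$w\cdot\Phi_t''(p_s)[u,u]=2\,\partial_uQ_{p_s}[u,w]-\partial_wQ_{p_s}[u,u].$$

By (11) and polarization, this is at most $3M\|u\|_{p_s}^2\|w\|_{p_s}$ in absolute value. The remainder in the first-order expansion of $\Phi_t(p_s)$ therefore has dual norm at $p$ at most

$$\tfrac32(1.011)^3M(5\sigma/4)^2\le0.05\,\sigma .$$

Hence, for $s\le\bar s$,

$$\delta_t(p_s)\le1.011\,\big(1-s+s/4+0.05\big)\,\sigma .$$

The third inequality of (11) now shows that $\|\bar S-I\|<1/2$ at $p_{\bar s}$. By continuity $\bar s=1$, and the case $s=1$ of the last bound completes the proof. ∎

*Proof of Theorem 3.1:* We prove (5) by induction. At $p^1=(e,I)$ we have

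$$\|\langle\hat F\rangle\|\le5D\sqrt n\qquad\text{and}\qquad\|\langle\hat S\rangle\|_F\le D\sqrt n .$$

Under (Lip) this holds because $\hat F$ is $t^*$-Lipschitz and $\|\hat F(0)\|\le1$. Under (Poly) it follows from the bound on $F'$ and $E(1+\|\xi\|/\sqrt n)^d\le(1+\sqrt d)^d\le D$. Thus $p^1\in\mathcal N_{t_1}$. Since $\Phi_{t_1}(p^1)=t_1(\langle\hat F\rangle,\frac12\langle\hat S\rangle)$, (8) gives $\delta_{t_1}(p^1)\le7t_1D\sqrt n=\sigma_1/3$.

Suppose that (5) holds for $k$ and that the algorithm does not stop. If $t_k=t^*$, Lemma 3.6 applies directly with $\sigma=\sigma_{k+1}$.

Otherwise put $p=p^k$, $t=t_k$ and $t_{k+1}=(1+\eta')t$, where $0<\eta'\le\eta$. By (11), $\|\bar S-I\|\le1/180$. Replacing $t$ by $t_{k+1}$ changes $S$ to a matrix between $S$ and $(1+\eta)S$. Hence $p\in\mathcal N_{t_{k+1}}$. By (7) and (8), the new form $Q_p$ is at least $1-3\eta$ times the old one. Moreover,

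$$\Phi_{t_{k+1}}=(1+\eta')\Phi_t-\eta'\Phi_0,\qquad u\cdot\Phi_0(p)=x^Ta-e^TX^{-1}a+\mathrm{tr}\big((\Sigma-I)H\big).$$

From (8) and $\|x\|\le3\sqrt n$ we get $\|\Phi_0(p)\|_p^*\le6\sqrt n$ in the old norm. Therefore

$$\delta_{t_{k+1}}(p)\le(1-3\eta)^{-1/2}\big((1+\eta)\sigma_1/3+6\sqrt n\,\eta\big)\le\sigma_1=\sigma_{k+1}.$$

Lemma 3.6 gives (5) for $k+1$. In both cases the Newton matrix is nonsingular by (8), so Step 4 can be carried out.

To find the zero, apply exact Newton steps $u_0,u_1,\dots$ from $p^k$ with $t=t_k$ fixed. By Lemma 3.6, the local norm of $u_j$ is at most $\frac54\,3^{-j-1}\sigma_k$. By (11), the relative changes of $x$ and $\Sigma$ are small and summable. So the points converge to some $(\tilde x,\tilde\Sigma)$ with $\tilde x>0$ and $\tilde\Sigma$ positive definite. Since $\delta_t$ tends to zero along them, the limit is a zero of $\Phi_t$. The inequality $\|a\|\le\|u\|_p$ gives $\|x^k-\tilde x\|\le\sigma_k$.

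Finally, the number of iterations is $O\big(\eta^{-1}\ln(t^*/t_1)+\ln t^*\big)$, and $\eta^{-1}=720M\sqrt n$. Under (Lip), $M=O(n^{1/4}\ell^{3/2})$ and $\ln(t^*/t_1)=O(\ell)$. Under (Poly), $M=O(d^2\sqrt{\ln2n})$ and $\ln(t^*/t_1)=O(\ell+d\ln2d)$, and $M$ is an absolute constant if $d=1$. ∎

## 4. Approximate Solutions and Detecting Infeasibility

We now interpret the two exits of Step 2 in terms of the original map $F$. Recall that $\omega=\sqrt n$.

**Theorem 4.1.** *If Algorithm 2.1 returns a pair $(x,z)$, this pair satisfies (1).*

**Theorem 4.2.** *Suppose that Algorithm 2.1 stops with (2). Then there are no $y\ge0$ and $\gamma\ge0$ such that*

$$\|y\|\le\omega,\qquad F(y)\ge\gamma e,\qquad y^TF(y)\le2\gamma\omega .$$

*In particular, CP has no solution whose $x$-part has norm at most $\omega$.*

The case $\gamma>0$ is the counterpart of Theorem 4.1 of [10]. Both theorems rest on the following lemma, whose first step is the averaging argument for enlargements of monotone operators [5].

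**Lemma 4.3.** *Let $(\tilde x,\tilde\Sigma)$ be a zero of $\Phi_t$, where $0<t\le t^*$. Then, for every $y\in\mathcal C$,*

$$t\,F(y)^T(\tilde x-y)\le2n-\|\tilde x\|^2+\|y\|\max\{\|\tilde x\|,\|y\|\}. \tag{13}$$

*Proof:* Let $Y=\tilde x+\tilde\Sigma^{1/2}\xi$. Monotonicity and integration by parts give

$$0\le E\big[(\hat F(Y)-\hat F(y))^T(Y-y)\big]=\mathrm{tr}\big(\tilde\Sigma\langle\hat S\rangle\big)+\big(\langle\hat F\rangle-\hat F(y)\big)^T(\tilde x-y).$$

At a zero of $\Phi_t$ we have $t\,\mathrm{tr}(\tilde\Sigma\langle\hat S\rangle)\le n$ and $t\langle\hat F\rangle=\tilde x^{-1}-\tilde x$. Also $(\tilde x^{-1})^T(\tilde x-y)\le n$, because $y\ge0$. With $\theta=t\kappa\in[0,1]$, we conclude that

$$t\,F(y)^T(\tilde x-y)\le2n-(\tilde x+\theta y)^T(\tilde x-y)=2n-\|\tilde x\|^2+(1-\theta)\tilde x^Ty+\theta\|y\|^2 .$$

This implies (13). ∎

*Proof of Theorem 4.1:* Here $t=t^*$, $x\in\mathcal C$ and $\|x\|\le3\sqrt n$. The zero given by Theorem 3.1 satisfies $\|x-\tilde x\|\le1/(4t^*)$. For $y\in\mathcal C$, the right side of (13) is at most $18n$, and $\|F(y)\|\le4$. Hence

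$$F(y)^T(x-y)\le19n/t^*\qquad\text{for every }y\in\mathcal C .$$

Let $y\in\mathcal C$ with $\|x-y\|\le3\sqrt n$, and apply this inequality at $x+s(y-x)$ with $s=\epsilon/72$. Since $nB\le1$,

$$F(x)^T(x-y)\le\frac{19n}{st^*}+sB\|x-y\|^2\le\frac\epsilon4 .$$

The choice $y=0$ gives $x^TF(x)\le\epsilon/4$. Put $r=z-F(x)=\max\{-F(x),0\}$. If $r\ne0$, the choice $y=x+\sqrt n\,r/\|r\|$ gives $\sqrt n\,\|r\|\le\epsilon/4$. Finally, $x^Tz\le x^TF(x)+\|x\|\|r\|\le\epsilon$. ∎

*Proof of Theorem 4.2:* The zero given by Theorem 3.1 satisfies $\|\tilde x\|>2\sqrt n$. If $y$ and $\gamma$ existed, the left side of (13) would be at least $t\gamma(\|\tilde x\|_1-2\sqrt n)\ge0$. The right side would be at most $2n-\|\tilde x\|^2+\sqrt n\,\|\tilde x\|<0$, a contradiction. The last assertion is the case $\gamma=0$. ∎

## 5. Computing the Newton Direction

Under (Poly), the entries of $\Phi_t$ and $\Phi_t'$ are finite combinations of Gaussian moments and explicit barrier terms. For fixed $d$ they can be computed exactly in polynomially many arithmetic operations. Under (Lip) we use sampling.

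**Theorem 5.1.** *Assume (Lip), and let $0<\beta<1$. Step 4 can be implemented with one batch of $\mathrm{poly}(n/\epsilon)/\beta$ evaluations of $F$ at points of $\mathcal C$ and one linear system, in such a way that (4) holds in all iterations with probability at least $1-\beta$. The same is true if the evaluations return independent unbiased estimates of $F$ of norm at most $\mathrm{poly}(n/\epsilon)$.*

*Proof:* Suppose that all earlier iterations have succeeded. Write $p=p^k$, $t=t_{k+1}$ and $\sigma=\sigma_{k+1}$. The proof of Theorem 3.1 shows that $p\in\mathcal N_t$ and $\delta_t(p)\le\sigma$.

We first determine the accuracy needed. By (8), $\|U\|_F\le3\|H\|_F$, and so $(u\cdot u)^{1/2}\le5\|u\|_p$. Let the estimates $\tilde\Phi$ and $\tilde\Phi'$ have errors at most $\zeta=\sigma/100$ in the Euclidean and operator norms. Then

$$u\cdot\tilde\Phi'u\ge(1-25\zeta)\|u\|_p^2 .$$

So $\tilde\Phi'u=-\tilde\Phi$ has a unique solution, and $\|u\|_p\le(\sigma+5\zeta)/(1-25\zeta)\le1/30$. Its residual in (4) is at most $5\zeta+25\zeta\|u\|_p\le\sigma/4$. Note that $1/\zeta\le100\max\{60M,12t^*\}$, which is bounded by a polynomial in $n/\epsilon$.

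The terms that do not involve $\hat F$ are computed exactly. A derivative of a Gaussian average with respect to $\Sigma$ is a combination of its second derivatives with respect to $x$. So every other term is, up to a factor $O(t)$, a partial derivative of some $\langle\hat F_i\rangle$ in $x$ of order at most three. Differentiating the density expresses such a derivative as

$$E\big[\hat F_i(x+L\xi)\,\pi(\xi)\big],$$

where $\pi$ is an explicit polynomial of degree at most three with $\|\pi\|_{L^4}=O(1+\|L^{-1}\|^3)$.

In $\mathcal N_t$ we have $\Sigma\preceq\frac32I$ and $\Sigma^{-1}\preceq2(1+(t^*)^2)I$. Moreover $\|x\|\le3\sqrt n$, $\|\hat F(0)\|\le1$, and $\hat F$ is $t^*$-Lipschitz. Hence every integrand has variance at most $\mathrm{poly}(n/\epsilon)$. Replace the expectations by means over one batch of independent copies of $\xi$. Chebyshev's inequality and a union bound over the entries and the iterations give the stated batch size.

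A value $\hat F(y)$ requires only the value $F(\Pi y)$, and depends on it affinely. Unbiased estimates of polynomially bounded norm therefore leave the expectations unchanged and keep the variances polynomial. ∎

**Corollary 5.2.** *Let $f:R^n\to R$ be convex and 1-Lipschitz, and let $0<\epsilon\le1$. With probability at least $0.99$, an $\epsilon$-minimizer of $f$ over the unit ball can be found with*

$$O\big(n^{3/4}\ln^{5/2}(2n/\epsilon)\big)$$

*batches of $\mathrm{poly}(n/\epsilon)$ subgradient evaluations, and with $\mathrm{poly}(n/\epsilon)$ arithmetic operations.*

*Proof:* Let $\Pi_1$ be the projection onto the unit ball, and let $f_1(y)=f(y)+2\max\{0,\|y\|-1\}$. This function is convex and 3-Lipschitz, equals $f$ on the ball, and satisfies

$$f_1(y)\ge f(\Pi_1y)+\max\{0,\|y\|-1\}.$$

Put $f_2(y)=Ef_1(y+\nu\xi)$ with $\nu=\epsilon/(12\sqrt n)$. Then $|f_2-f_1|\le\epsilon/4$, the gradient of $f_2$ is $(3/\nu)$-Lipschitz, and $f_2$ has a minimizer $y^*$ with $\|y^*\|\le2$.

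Run the algorithm, in the original units of Section 1, on $F(x)=\nabla f_2(x-2e)$ with $\omega=4\sqrt n$ and accuracy $\epsilon'=\epsilon/10$. A subgradient of $f_1$ at a randomly perturbed point is a bounded unbiased estimate of $F$, so Theorem 5.1 applies.

The point $x^*=y^*+2e$ solves CP and has norm at most $\omega$. Thus (2) does not occur, and the final $x$ satisfies (1) for some $z\ge0$, which need not be computed. With $y=x-2e$, convexity gives

$$f_2(y)-f_2(y^*)\le F(x)^T(x-x^*)\le x^Tz+4\omega\|z-F(x)\|\le5\epsilon' .$$

Therefore $f(\Pi_1y)\le f_1(y)\le\min f_1+\epsilon$. ∎

## 6. Concluding Remarks

The results bound the number of successive Newton steps. They do not claim practical efficiency. The linear systems have order about $n^2/2$, and under (Lip) the batch size is polynomial in $1/\epsilon$ rather than in $\ln(1/\epsilon)$.

Condition (Poly) covers convex polynomial objectives under linear constraints. With nonlinear convex constraints, the Karush-Kuhn-Tucker map is in general monotone only for nonnegative multipliers. Such programs are covered by (Lip) when the gradients are locally Lipschitz continuous.

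In the setting of Corollary 5.2, about $\sqrt n$ batches are necessary, up to logarithms, once $\epsilon$ is a sufficiently small inverse power of $n$ [4]. We do not know whether the exponent $3/4$ can be lowered to $1/2$. In our analysis the whole difference is the factor $n^{1/4}$ in Lemma 3.4.
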